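\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\co}{\mathsf{c}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\base}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\scZ}{\mathcal{Z}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\fin}{\hfill$\star$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

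\title{Compression, Noise and Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning problem is \emph{realizable} when some member of a reference class makes no errors, and \emph{agnostic} when the best member errs with an unknown probability $\eta$. We determine the worst-case cost of passing from the first situation to the second, over all problems with a $\{0,1\}$-valued loss. Suppose that an algorithm has expected risk $\eps$ with $m$ realizable examples. Then, by running it on a suitably chosen subsample, one obtains risk $\eta+O(\eps)$ with confidence $1-\delta$ from
\[
O\Big(\Big(1+\frac{\eta}{\eps}\Big)\Big(m+\frac{\ln(2/\delta)}{\eps}\Big)\Big)
\]
noisy examples. The bound has no logarithmic overhead and is optimal in all its parameters. Earlier reductions of this generality need about $m/\eps^2$ examples. Neither uniform convergence nor voting among hypotheses is required. The subsamples come from a new compression function, which is \emph{preferent} in the sense of Campi and Garatti and is available in every such problem. On a class of VC dimension $d$, it reaches excess risk $\eps$ while keeping $O((d/\eps)\ln(1/\eps))$ examples, which is optimal up to the logarithm. A preferent compression that is also \emph{non-associative} must instead keep $\Omega(d/\eps^2)$ examples.
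\end{abstract}

\noindent\textbf{Keywords:} Compression Schemes, Preference, Agnostic Learning, Sample Complexity

\section{Introduction}

Compression is one of the oldest explanations of why learning succeeds: a hypothesis that can be rebuilt from $k$ of the $N$ training examples cannot have adapted much to the others \citep{LW86}. With noisy data, this explanation is expensive. The risk may exceed the training error by an amount of order $\sqrt{k\ln(N/k)/N}$ \citep{HK19}, so that accuracy $\eps$ costs more than $k/\eps^2$ examples.

\citet{CG23} showed that the picture changes under \emph{preference}, also known as stability, which asks that the compression be unaffected by the removal of examples it did not select. The risk then exceeds the training error by at most $k/N$, plus a fluctuation that is small uniformly in $k$. Each kept example thus costs $1/\eps$ observations instead of $1/\eps^2$. At the end of their Section 3, they record a negative consequence, suggested by a reviewer: for classes of large VC dimension $d$, no preferent scheme of size much below $\sqrt{dN}$ can minimize the empirical risk, because it would learn faster than is possible.

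This leaves a positive question open. \emph{Does a noisy learning problem admit any preferent compression small enough to profit from the rate $k/N$?} We show that it always does, as soon as its noiseless version can be learned. The construction also leads to a result that makes no mention of compression: in every learning problem with a $\{0,1\}$-valued loss, noise of level $\eta$ multiplies the number of examples needed for accuracy $\eps$ by a factor of order at most $1+\eta/\eps$.

\subsection{Mathematical setup and notation}\label{sec:setup}

Examples belong to a set $\scZ$ and hypotheses to a set $\calH$. A loss $\ell(h,z)\in\{0,1\}$ is given, and $h$ \emph{errs} on $z$ when $\ell(h,z)=1$. The observations $\bz,\bz_1,\bz_2,\ldots$ are independent, with a common unknown distribution, and $\risk(h)=\Pr\{\ell(h,\bz)=1\}$ is the risk. Boldface marks the observations and, in the main statements, quantities computed from them. Measurability is assumed wherever it is needed.

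The benchmark is specified by a non-empty family $\calG$ of subsets of $\scZ$, and the \emph{noise level} is
\[
\eta=\inf_{G\in\calG}\Pr\{\bz\notin G\}.
\]
In the standard case, $\calG$ consists of the sets $\{z:\ell(h,z)=0\}$ for $h$ in a reference class, so that $\eta$ is the best risk in that class. Other choices cover, for instance, comparison with the best margin error.

We attach to each example its number, so the training set is $\bS=\{(1,\bz_1),\ldots,(N,\bz_N)\}$. A \emph{set of examples} is always a finite set of such pairs with distinct numbers, and the number is ignored when a loss is evaluated. A set of examples is \emph{realizable} if all its examples lie in one $G\in\calG$. The empty set is realizable, and so is every subset of a realizable set. Our only assumption on the problem is the existence of an algorithm with the following property.

\begin{property}[realizable accuracy]\label{pr:acc}
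A possibly randomized algorithm $\base$, mapping lists of $m$ examples to hypotheses, is \emph{$(m,\eps)$-accurate} if its expected risk on $m$ independent examples is at most $\eps$ under every distribution whose support is a finite subset of some $G\in\calG$. \fin
\end{property}

Both $m$ and $\eps$ can be increased at will, since an algorithm may ignore part of its input.

A compression scheme consists of a function $\co$, with $\co(U)\subseteq U$ for every set of examples $U$, and a reconstruction function $\rho$; its output is $\rho(\co(\bS))$. Both may depend on a random seed independent of the data, and the next two properties are then required for almost every seed. They are the versions for numbered examples of the properties in \citet{CG23}.\footnote{A compression function on multisets yields one on numbered examples by selecting, among equal examples, those with the lowest numbers. Both properties are inherited. Campi and Garatti ask for non-associativity only with probability one, which makes no difference for the finitely supported distributions in our lower bound.}

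\begin{property}[preference]\label{pr:pref}
$\co(V)=\co(U)$ whenever $\co(U)\subseteq V\subseteq U$. \fin
\end{property}

\begin{property}[non-associativity]\label{pr:na}
If $\co(U\cup\{w\})=\co(U)$ for every $w\in W$, then $\co(U\cup W)=\co(U)$. \fin
\end{property}

\subsection{Main contributions}

{\bf (i)} Theorem \ref{th:main}, the main result, converts any $(m,\eps)$-accurate algorithm into an agnostic one. From $N\geq32m$ examples, it attains with confidence $1-\delta$ the risk
\[
\eta+O\Big(\eps+\frac{\eta m}{N}+\frac{\ln(2/\delta)}{m}\Big).
\]
The hypothesis returned is itself an output of the given algorithm. Whenever the realizable risk is $d/m$, this yields
\begin{equation}\label{eq:intro}
\eta+O\bigg(\sqrt{\frac{\eta\,(d+\ln(1/\delta))}{N}}+\frac{d+\ln(1/\delta)}{N}\bigg)
\end{equation}
without knowledge of $\eta$ (Corollary \ref{cor:rate}). Already for binary classification, no term in \eqref{eq:intro} can be improved.

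\medskip\noindent
{\bf (ii)} The tool behind (i) is a preferent compression scheme that exists in every problem satisfying Property \ref{pr:acc}. It keeps at most $m\ln(1/\eps)$ examples on average and has expected risk $\eta+O(\eps)$ (Theorem \ref{th:comp}). Moreover, the discarded examples provide two-sided bounds on its risk (Proposition \ref{prop:test}).

\medskip\noindent
{\bf (iii)} For every binary class of VC dimension $d$, the scheme in (ii) is within a factor $\ln(1/\eps)$ of the smallest preferent scheme. If non-associativity is also imposed, the necessary size rises from about $d/\eps$ to order $d/\eps^2$, the full agnostic sample size (Theorem \ref{th:lower}).

\subsection{Relation with previous contributions}

Recent work on preferent compression has sharpened the evaluation of a given scheme. \citet{GC26} remove a logarithm from the margin around $k/N$, and \citet{PT26} establish the tightness of the bounds. The Pick-to-Learn procedure of \citet{PCG23} equips an arbitrary algorithm with a preferent compression, whose size is read from the data. Our concern is to guarantee in advance that size and risk are both small.

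Reductions from agnostic to realizable learning were given by \citet{DMY16}, \citet{HKLM22} and \citet{HMS25}. We compare them with ours at the end of Section \ref{sec:learning}, where we also discuss what was known about \eqref{eq:intro}.

Several of our ingredients come from elsewhere. Looking for a noise-free subsample is the idea of \citet{FB81} and \citet{KL93}. Selecting by a shared random ranking is min-wise hashing \citep{B97}. The distribution of our subsample is a hard-core model, which we study by differentiating its partition function, as in \citet{R81} and \citet{DJPR17}. It acts as a version without a prior of the exponential mechanism \citep{MT07}, and Proposition \ref{prop:test} is of the kind known for private algorithms \citep{D15}. Resampling as a route to leave-one-out guarantees appears in \citet{ADDST24}, and chaining with priors in \citet{AB07}. The second part of Theorem \ref{th:lower} uses the argument of \citet{OS07}. The central new step is a dichotomy: either a random realizable subsample already yields a good hypothesis, or it is entirely free of noise with a probability large enough for chaining.

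\subsection{Structure of the paper}

Section \ref{sec:compression} introduces the compression scheme and the limits on its size. Section \ref{sec:learning} builds the agnostic learner from it, and Section \ref{sec:applications} gives applications. The longer proofs are collected in Section \ref{sec:proofs}.

\section{A preferent compression scheme for noisy data}\label{sec:compression}

The compression we use is easy to describe: subsample the data at random, conditionally on the subsample being realizable.

\begin{definition}[realizable subsampling]\label{def:nu}
Let $S$ be a set of examples, $t\geq0$ and $p=1-\ee^{-t}$. Form a subset by retaining each element of $S$ independently with probability $p$. We denote by $F_S(t)$ the probability that this subset is realizable, and by $\nu_{S,t}$ its conditional distribution given that it is. \fin
\end{definition}

No hypothesis is scored in this operation. The conditioning alone favors regions that explain much of the data, because a region $G$ that misses $b$ examples contains the unconditioned subsample with probability $\ee^{-bt}$.

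To obtain a compression function, fix $t>0$. Let the seed contain independent exponential variables $E_I$ of mean one, indexed by the finite sets $I$ of positive integers. Writing $I(V)$ for the set of numbers that occur in $V$, define
\begin{equation}\label{eq:race}
\co(U)=\mathop{\rm argmin}_{V\subseteq U,\ V\text{ realizable}}\ \frac{E_{I(V)}}{(\ee^t-1)^{|V|}}.
\end{equation}

\begin{lemma}\label{lem:race}
The function \eqref{eq:race} is preferent and, for every $S$, the set $\co(S)$ has distribution $\nu_{S,t}$. \fin
\end{lemma}
\begin{proof}
Almost surely there are no ties. If $\co(U)\subseteq V\subseteq U$, passing from $U$ to $V$ removes competitors but not the winner, which gives preference. Among independent exponential variables, each is the smallest with probability proportional to its rate. Here the rate is $(\ee^t-1)^{|V|}=(p/(1-p))^{|V|}$, which is proportional to $\nu_{S,t}(V)$.
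\end{proof}

The reconstruction function feeds the compressed set to $\base$ after a resampling step. Its random choices are part of the seed and are independent of everything else.

\begin{definition}[reconstruction]\label{def:rho}
Given a non-empty set of examples $C$, choose $a\in C$ uniformly at random. Fill an urn with the elements of $C$ and with $m$ further copies of $a$. Draw $m$ times with replacement, and let $\rho(C)$ be the output of $\base$ on the examples drawn. Let $\rho(\emptyset)$ be any fixed output of $\base$. \fin
\end{definition}

The extra copies make the guarantee of $\base$, which concerns a single sample size, usable on sets $C$ of every size. Below, $\bh=\rho(\co(\bS))$, and $\bv$ is the number of examples in $\bS\setminus\co(\bS)$ on which $\bh$ errs.

\begin{theorem}\label{th:comp}
Let $\base$ be $(m,\eps)$-accurate with $1/m\leq\eps\leq1/2$, and put $k=m\ln(1/\eps)$. Let $t$ be part of the seed, uniformly distributed on $[\eps k/N,\,k/N]$. Then the preferent scheme $(\co,\rho)$ satisfies, for every distribution of the examples,
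\[
\E|\co(\bS)|\leq k,\qquad \E[\bv]\leq N(\eta+20\eps),\qquad \E[\risk(\bh)]\leq \ee^{k/N}(\eta+20\eps).
\]
\fin
\end{theorem}
\begin{proof} See Section \ref{sec:proof-comp}. \end{proof}

Thus noisy data can be compressed preferently to nearly the size of a noiseless sample. The risk of the hypothesis actually returned can be assessed without further observations.

\begin{prop}\label{prop:test}
Fix $t>0$. Conditionally on $\co(\bS)$ and $\bh$, the count $\bv$ lies in the stochastic order between two binomial variables with $N-|\co(\bS)|$ trials, whose success probabilities are $\ee^{-t}\risk(\bh)$ and $\min\{1,\ee^{t}\risk(\bh)\}$. This holds for every family $\calG$, every loss and every reconstruction function. \fin
\end{prop}
\begin{proof} See Section \ref{sec:proof-comp}. \end{proof}

For a binary class of VC dimension $d$, one can take $m=\lceil d/\eps\rceil$ \citep{HLW94}. Theorem \ref{th:comp} then gives excess risk $O(\eps)$ with size $k=O((d/\eps)\ln(1/\eps))$ as soon as $N\geq k/\eps$. For $N\geq2d$, balancing the terms gives size $O(\sqrt{dN\ln(N/d)})$ and excess risk $O(\sqrt{d\ln(N/d)/N})$. Hence the threshold $\sqrt{dN}$ of \citet{CG23} is attained, up to a logarithm, when exact minimization of the empirical risk is relaxed to statistical accuracy. The next theorem shows that little more can be achieved, and that our scheme could not have been non-associative.

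\begin{theorem}\label{th:lower}
Consider binary classification with a reference class that shatters $d$ instances, and let $0<\eps\leq1/16$. Suppose that, for some $N$, a preferent scheme satisfies $\E|\co(\bS)|\leq k$ and $\E[\risk(\rho(\co(\bS)))]\leq\eta+\eps$ for every distribution. Then $k\geq d/(64\eps)$. If the scheme is also non-associative, then $k\geq d/(1400\eps^2)$. \fin
\end{theorem}
\begin{proof} See Section \ref{sec:proof-lower}. \end{proof}

The second bound is matched by keeping the first $O(d/\eps^2)$ examples and minimizing the empirical risk on them. In the worst case, therefore, a preferent and non-associative scheme does no better than truncating the data. We do not know whether the factor $\ln(1/\eps)$ between Theorem \ref{th:comp} and the first bound is necessary.

\section{From realizable to agnostic learning}\label{sec:learning}

Theorem \ref{th:comp} already learns from order $(1+\eta/\eps)\,m\ln(1/\eps)$ examples. To remove the logarithm and obtain high confidence, we run the compression at several values of $t$ and select among the results on a second part of the data. The following algorithm $\algo$ requires $N\geq32m$. It does not use $\eps$, $\eta$ or $\delta$.

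\begin{description}
\item[\rm STEP 0.] Let $J\geq4$ be the largest integer with $2^{J+1}m\leq N$. Put $n=2^Jm$, $\tau=m/n=2^{-J}$ and
\[
t_j=\tau\,2^{j-J},\qquad \gamma_j=\tau\,2^{j/2},\qquad j=0,\ldots,J.
\]
Let $\bS'$ consist of the first $n$ examples and $\bS''$ of the next $n$.

\item[\rm STEP 1.] For $i=1,2,\ldots$, generate the following \emph{candidates}, independently given $\bS'$, and assign to each a \emph{length} $L$.
\begin{itemize}
\item For $j=0,\ldots,J$, let $f_{j,i}=\rho(C)$ with $C$ drawn from $\nu_{\bS',t_j}$. Its length is $j+1+2\ln(i+1)$.
\item For $j=1,\ldots,J$, let $f'_{j,i}=\rho(C)$ with $t$ uniform on $[t_{j-1},t_j]$ and $C$ drawn from $\nu_{\bS',t}$. Its length is $J-j+1+2\ln(i+1)$.
\end{itemize}

\item[\rm STEP 2.] Let $\hat\risk(g)$ be the fraction of $\bS''$ on which $g$ errs, and $\hat\Delta(g,g')$ the fraction on which exactly one of $g,g'$ errs. A \emph{chain} is a list $(g_0,\ldots,g_l)$ of candidates with $0\leq l\leq J$. Its \emph{score} is
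\begin{equation}\label{eq:score}
\hat\risk(g_l)+\sum_{j=0}^l\Big[\gamma_j\,\hat\Delta(g_j,g_{j-1})+\frac{L(g_j)+L(g_{j-1})}{\gamma_j n}\Big],
\end{equation}
where $g_{-1}$ is a fictitious hypothesis that never errs and has length zero.

\item[\rm STEP 3.] Return the last element of a chain of smallest score.
\end{description}

Only finitely many chains have a score below any given value, so the minimum exists and can be found from finitely many candidates.

\begin{theorem}\label{th:main}
Let $\base$ be $(m,\eps)$-accurate and $N\geq32m$. For every distribution of the examples and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\risk(\algo(\bS))\leq\eta+4000\,\max\Big\{\eps,\ \frac{4\eta m}{N},\ \frac{\ln(11/\delta)}{m}\Big\}.
\]
\fin
\end{theorem}
\begin{proof} See Section \ref{sec:proof-main}. \end{proof}

The constant has not been optimized. Let $m(\eps)$ denote the least $m$ for which an $(m,\eps)$-accurate algorithm exists.

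\begin{corollary}[the price of noise]\label{cor:price}
Let $\eps,\delta\in(0,1)$. In every learning problem, risk $\eta+\eps$ can be attained with confidence $1-\delta$, under all distributions with $\eta\leq\bar\eta$, from
\[
O\Big(\Big(1+\frac{\bar\eta}{\eps}\Big)\Big(m(\eps/4000)+\frac{\ln(2/\delta)}{\eps}\Big)\Big)
\]
examples. The hidden constant is universal. \fin
\end{corollary}
\begin{proof}
Put $\eps'=\eps/4000$ and $m=\max\{m(\eps'),\lceil\ln(11/\delta)/\eps'\rceil\}$. Apply Theorem \ref{th:main} with $N=\lceil m\max\{32,4\bar\eta/\eps'\}\rceil$.
\end{proof}

\begin{corollary}[optimal rate]\label{cor:rate}
Suppose that, for some $d\geq1$, an $(m,d/m)$-accurate algorithm exists for every $m$. Then, for every $N$ and $\delta$, there is an algorithm whose risk is bounded by \eqref{eq:intro} with probability at least $1-\delta$ under every distribution. The hidden constant is universal, and the hypothesis returned is an output of one of the given algorithms. \fin
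\end{corollary}
\begin{proof} See Section \ref{sec:proof-rate}. \end{proof}

For binary classes of VC dimension $d$, the two corollaries match the classical lower bounds \citep[Chapter 14]{DGL96}. As statements about all learning problems, they can therefore be improved only in their constants.

\begin{remark}[what the reduction needs to know]
Let $\eps m\geq1$. Call a set of examples \emph{tame} if all its subsets satisfy inequality \eqref{eq:loo} below, a condition that involves only $\base$ and the loss. Realizable sets are tame, and subsets of tame sets are tame. The proofs of Theorems \ref{th:comp} and \ref{th:main} remain valid when ``tame'' replaces ``realizable'' in Definition \ref{def:nu} and in \eqref{eq:race}. Hence $\calG$ need not be known. In either version the results are statistical, and the computation may take exponential time. \fin
\end{remark}

We now compare these results with earlier ones. For a general problem, one can search over all small subsamples \citep{DMY16}, or run $\base$ on all subsets of a first sample and validate on a second \citep{HMS25}, a variant of the method of \citet{HKLM22}. In both cases the selection is among at least exponentially many hypotheses in $m$. The resulting sample size is of order $m/\eps^2$, up to logarithms, against $m/\eps$ in Corollary \ref{cor:price}.

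When hypotheses can be combined by a vote, boosting gives a smaller compression and the rate $\sqrt{d/N}$ up to logarithms \citep{DMY16}. This route is taken, for example, by \citet{AHHM21} and \citet{HMPSW26}. It changes the form of the hypothesis, and logarithms are unavoidable in generalization bounds for unrestricted compression \citep{HK19}.

For total binary classes, \citet{HLZ24} proved \eqref{eq:intro} outside a range of very small $\eta$; see also \citet{AHV25}. To our knowledge, the remaining range was settled by \citet{MQZ26}, and we claim only a new proof in that case. For $\eta=0$, the passage from a leave-one-out bound to high confidence is due to \citet{ACSZ23}. We know of no earlier derivation of \eqref{eq:intro} from realizable accuracy alone.

\section{Application to known learning schemes}\label{sec:applications}

In each application, only Property \ref{pr:acc} has to be checked.

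\subsection{Support Vector methods and other schemes of bounded size}

Consider a scheme that is preferent on realizable sets, keeps at most $d$ of their examples, and makes no training errors on them, and whose output does not depend on the numbering. Among $m+1$ realizable examples, an example can be an error when left out only if it belongs to the compression. The scheme is therefore $(m,d/(m+1))$-accurate. Corollary \ref{cor:rate} turns it into an agnostic learner with rate \eqref{eq:intro} and with the same kind of output.

For half-spaces in $\mathbb{R}^q$, the hard-margin Support Vector Machine is such a scheme, with $d=q+1$ \citep{BHMZ20}. Thus the optimal rate, including its dependence on $\eta$, is attained by a single half-space: the hard-margin solution on a suitable subsample.

For instances in the unit ball of a Hilbert space, fix $\gamma\in(0,1]$ and let $\calG$ consist of the sets $\{(x,y):y\langle w,x\rangle\geq\gamma\}$ with $\|w\|\leq1$. The Perceptron makes at most $\gamma^{-2}$ mistakes on a realizable sequence, so a uniformly chosen iterate is $(m,\gamma^{-2}/m)$-accurate. We obtain a linear classifier whose probability of misclassification satisfies \eqref{eq:intro} with $d=\gamma^{-2}$, where $\eta$ is the smallest probability of a margin error.

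\subsection{Partial and multiclass concepts}

A partial concept takes values in $\{-1,1,*\}$, and the value $*$ always counts as an error. Uniform convergence can fail for such classes. Nevertheless, a class of VC dimension $d$ has an $(m,d/(m+1))$-accurate one-inclusion algorithm \citep{AHHM21}. Corollary \ref{cor:rate} removes the logarithmic factors from the agnostic bound of that paper and adds the dependence on $\eta$. The lower bounds for total classes use only a shattered set, so the result is optimal.

With an arbitrary set of labels, a class of DS dimension $d$ has an $(m,O(d/m))$-accurate algorithm \citep{P26}, and \eqref{eq:intro} follows again. This is optimal as a function of the DS dimension. When the Natarajan dimension is much smaller, the bounds of \citet{C25} and \citet{P26}, which involve both dimensions, can be better.

\subsection{Other learning schemes}

Nothing in Theorem \ref{th:main} refers to instances or labels. It applies unchanged to adversarially robust classification, to list prediction, to problems with several correct answers, and to decisions that must satisfy a random constraint. Any requirement met by all outputs of $\base$, such as a limit on cost or on the length of a list, is met by the final hypothesis. The realizable rate may also be slow: if $m(\eps)=O(\eps^{-\alpha})$ with $\alpha\geq1$, then $O(\eps^{-\alpha-1})$ noisy examples suffice at any fixed confidence.

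\section{Proofs}\label{sec:proofs}

\subsection{A brief overview of the proofs}

Call an example outside a realizable subsample $C$ \emph{blocked} if adding it to $C$ destroys realizability. On examples that are not blocked, $\rho(C)$ rarely errs, by a leave-one-out argument. The mean number of blocked examples is exactly the derivative of $\Phi(t)=-\ln F_S(t)$. If $b$ examples lie outside some $G\in\calG$, then $\Phi(t)\leq bt$, so at most $b$ examples are blocked on average over $t$. This gives Theorem \ref{th:comp}.

For Theorem \ref{th:main}, we follow the gap $\Lambda(t)=bt-\Phi(t)$. If it grows quickly over some interval, then few examples are blocked there, and a typical candidate is already good. If it never does, then the probability $\ee^{-\Lambda(t)}$ that $C$ lies entirely in $G$ stays large. The candidates then include, at every scale, a short one that errs little inside $G$, and these form a chain with a small score.

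\subsection{Proof of Theorem \ref{th:comp} and Proposition \ref{prop:test}}\label{sec:proof-comp}

In the next two lemmas, $\base$ is $(m,\eps)$-accurate and $\eps m\geq1$.

\begin{lemma}\label{lem:loo}
For every realizable set $D$,
\begin{equation}\label{eq:loo}
\sum_{w\in D}\E\big[\ell(\rho(D\setminus\{w\}),w)\big]\leq6\eps\,(|D|+m).
\end{equation}
\fin
\end{lemma}
\begin{proof}
Put $q=|D|$. For $q\leq1$ the claim follows from $\eps m\geq1$, so let $q\geq2$. Write $\rho_a$ for the reconstruction with a prescribed choice of $a$.

Fix $a\in D$ and consider the urn built from $D$ and $a$, which has $q+m$ balls. Under the distribution of one draw from this urn, $\base$ has expected risk at most $\eps$. For $w\neq a$, the ball $w$ is missed by all $m$ draws with probability $(1-\frac1{q+m})^m\geq\ee^{-1}$. Given that it is missed, the output is distributed as $\rho_a(D\setminus\{w\})$. Hence
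\[
\eps\geq\frac1{\ee\,(q+m)}\sum_{w\neq a}\E\big[\ell(\rho_a(D\setminus\{w\}),w)\big].
\]
Sum over $a$ and divide by $q-1$. The left-hand side of \eqref{eq:loo} is then seen to be at most $\frac q{q-1}\,\ee\,\eps(q+m)\leq6\eps(q+m)$.
\end{proof}

\begin{lemma}\label{lem:nu}
Let $S$ have $n$ elements, let $t>0$, and let $C$ have distribution $\nu_{S,t}$. Put $\Phi(t)=-\ln F_S(t)$.
\begin{itemize}
\item[(a)] Given $C\setminus\{w\}$, the probability that $w\in C$ is at most $p\leq t$. In particular, $|C|$ is stochastically dominated by a binomial variable with parameters $n$ and $p$.
\item[(b)] $\Phi(0)=0$, and $\Phi'(t)$ is the expected number of blocked examples.
\item[(c)] If exactly $b$ examples of $S$ lie outside $G\in\calG$, then $C$ lies in $G$ with probability $\ee^{\Phi(t)-bt}$. In particular, $\Phi(t)\leq bt$.
\item[(d)] The expected number of examples in $S\setminus C$ that are not blocked and on which $\rho(C)$ errs is at most $6\eps n+6\eps m/t$. \fin
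\end{itemize}
\end{lemma}
\begin{proof}
(a) The conditional probability is $p$ if $C\cup\{w\}$ is realizable, and $0$ otherwise.

(b) Let $A$ be the unconditioned subsample. Differentiating with respect to the retention probability of each example in turn gives
\[
-\frac{\mathrm{d}F_S}{\mathrm{d}p}=\sum_{w\in S}\Pr\{A\setminus\{w\}\text{ is realizable and }A\cup\{w\}\text{ is not}\}.
\]
The event indexed by $w$ is independent of whether $w\in A$, and $\mathrm{d}p/\mathrm{d}t=1-p=\Pr\{w\notin A\}$. Therefore $-F_S'(t)=\sum_w\Pr\{A\text{ is realizable and }w\text{ is blocked}\}$. Divide by $F_S(t)$.

(c) The set $A$ lies in $G$ with probability $(1-p)^b=\ee^{-bt}$, and it is then realizable.

(d) A pair $(C,w)$ with $w\notin C$ not blocked corresponds to a realizable $D=C\cup\{w\}$ with a marked element, and $\nu_{S,t}(C)=\frac{1-p}p\nu_{S,t}(D)$. By Lemma \ref{lem:loo} and (a), the expectation equals
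\[
\frac{1-p}p\sum_D\nu_{S,t}(D)\sum_{w\in D}\E\big[\ell(\rho(D\setminus\{w\}),w)\big]\leq\frac{1-p}p\,6\eps\,(np+m).
\]
To conclude, use $p/(1-p)=\ee^t-1\geq t$.
\end{proof}

Let $\bar v_S(t)$ be the expected number of errors of $\rho(C)$ on $S\setminus C$. Counting every blocked example as an error, (b) and (d) give
\begin{equation}\label{eq:key}
\bar v_S(t)\leq\Phi'(t)+6\eps|S|+\frac{6\eps m}t.
\end{equation}

\medskip\noindent$\diamond$ \emph{Proof of Theorem \ref{th:comp}.} Put $T=k/N$. Lemma \ref{lem:nu}(a) gives $\E|\co(\bS)|\leq NT=k$. Let $S$ have $n\geq N$ elements, $b$ of which lie outside some $G\in\calG$. Average \eqref{eq:key} over $t\in[\eps T,T]$ and use $\Phi(T)-\Phi(\eps T)\leq bT$. This gives
\begin{equation}\label{eq:avg}
\E[\bar v_S(t)]\leq\frac b{1-\eps}+6\eps n+\frac{6\eps m\ln(1/\eps)}{(1-\eps)T}\leq b+20\eps n.
\end{equation}
Taking $S=\bS$, then expectations, and then the infimum over $G$ proves the bound on $\E[\bv]$.

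For the risk, let $w=(N+1,\bz_{N+1})$ and draw $C$ from $\nu_{\bS\cup\{w\},t}$. Given the examples and $t$, the event $w\notin C$ has probability at least $\ee^{-T}$, and conditionally on it $C$ has distribution $\nu_{\bS,t}$. Thus
\[
\E[\risk(\bh)]\leq\ee^T\,\Pr\{w\notin C\text{ and }\ell(\rho(C),w)=1\}=\ee^T\,\frac{\E[\bar v_{\bS\cup\{w\}}(t)]}{N+1},
\]
where the equality holds by exchangeability. Apply \eqref{eq:avg} with $n=N+1$. \fin

\medskip\noindent$\diamond$ \emph{Proof of Proposition \ref{prop:test}.} For $w\in S$, we have $(1-p)F_{S\setminus\{w\}}(t)\leq F_S(t)\leq F_{S\setminus\{w\}}(t)$. Hence replacing one example changes $F_S(t)$ by a factor of at most $\ee^t$.

The probability that a given realizable subset $C$ is selected is $p^{|C|}(1-p)^{N-|C|}/F_S(t)$. It depends on the other examples only through the denominator. So, given $\co(\bS)$ and $\bh$, the discarded examples have a density proportional to $1/F_S(t)$ with respect to their original product distribution. It follows that each of them, given also all the others, has a density between $\ee^{-t}$ and $\ee^t$ with respect to the distribution of $\bz$.

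Reveal the discarded examples one at a time. Each is an error with conditional probability between $\ee^{-t}\risk(\bh)$ and $\ee^t\risk(\bh)$, which proves both comparisons. \fin

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:proof-lower}

Let the instance be uniform on shattered points $x_1,\ldots,x_d$, and let the label in $\{-1,1\}$ have mean $\theta_j$ at $x_j$. Denote by $\mu_j(\theta)$ the expected prediction of the scheme at $x_j$, and by $k_j(\theta)$ the expected number of kept examples with instance $x_j$. Then $\sum_jk_j(\theta)\leq k$, and the expected excess risk is $\frac1{2d}\sum_j(|\theta_j|-\theta_j\mu_j(\theta))$.

Take $\theta$ uniform on $[-8\eps,8\eps]^d$. We have $\E|\theta_j|=4\eps$, and integration by parts gives
\[
\E[\theta_j\mu_j]=\tfrac12\,\E\big[(64\eps^2-\theta_j^2)\,\partial_j\mu_j\big]\leq32\eps^2\,\E|\partial_j\mu_j|.
\]
Since the expected excess risk is at most $\eps$,
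\begin{equation}\label{eq:slope}
\frac1d\sum_{j=1}^d\E|\partial_j\mu_j|\geq\frac1{16\eps}.
\end{equation}

Fix $\theta$ and $j$. Condition on the seed, on all instances, and on the labels at instances other than $x_j$; their distribution does not involve $\theta_j$. The remaining labels $y_i$ are independent with mean $\theta_j$, and the prediction at $x_j$ is a function $\varphi(y)\in\{-1,1\}$.

Call $i$ \emph{pivotal} if flipping $y_i$ changes the compression, and let $Q$ count the pivotal indices. Being pivotal does not depend on $y_i$. By preference, a pivotal example is kept for at least one of its two labels, since otherwise both compressions would equal the one obtained by deleting it. Each label has probability at least $1/4$. Hence, after the conditioning is removed, $\E[Q]\leq4k_j(\theta)$.

Differentiating one label at a time gives $|\partial_j\E[\varphi]|\leq\E[Q]$. Therefore $|\partial_j\mu_j|\leq4k_j$, and \eqref{eq:slope} yields $k\geq d/(64\eps)$.

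Now assume non-associativity, and let $C$ be a value taken by $\co$, so that $\co(C)=C$. By Properties \ref{pr:pref} and \ref{pr:na}, $\co(S)=C$ if and only if $C\subseteq S$ and $\co(C\cup\{w\})=C$ for all $w\in S\setminus C$. These conditions constrain each label separately. The level sets of the compression, as a function of $y$, are thus subcubes, whose fixed coordinates are the pivotal ones.

Let $\Sigma=\sum_iy_i/(1+\theta_jy_i)$, so that $\partial_j\E[\varphi]=\E[\varphi\Sigma]$. The terms of $\Sigma$ are independent and centered, with variance $1/(1-\theta_j^2)\leq4/3$. Conditioning on the subcube removes the variance of exactly $Q$ terms. By the law of total variance, $\E[\Sigma\mid\co]$ has variance at most $\frac43\E[Q]$. Since $\varphi$ is constant on each subcube,
\[
|\partial_j\E[\varphi]|=\big|\E\big[\varphi\,\E[\Sigma\mid\co]\big]\big|\leq\sqrt{4\E[Q]/3}.
\]
Jensen's inequality gives $|\partial_j\mu_j|\leq\sqrt{16k_j/3}$ and then, with \eqref{eq:slope}, $1/(16\eps)\leq\sqrt{16k/(3d)}$. This implies the second bound. \fin

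\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof-main}

It suffices to prove the bound with $\Pr\{\bz\notin G\}$ in place of $\eta$ for an arbitrary $G\in\calG$; the infimum is then reached along a decreasing sequence of events. So fix $G$ and write $\eta=\Pr\{\bz\notin G\}$.

Since $\algo$ does not depend on $\eps$, we may raise $\eps$ to the maximum in the statement. Put $\kappa=\eps m$. As $\tau<4m/N$, we then have
\begin{equation}\label{eq:par}
\tau\leq\tfrac1{16},\qquad\tau\eta\leq\eps,\qquad\kappa\geq\ln(11/\delta)\geq1,\qquad\gamma_j\leq\sqrt\tau\leq\tfrac14.
\end{equation}
We must show that $\risk(\algo(\bS))\leq\eta+4000\eps$ outside an event of probability $11\ee^{-\kappa}$. Define the scales
\[
r_j=\frac{\kappa}{nt_j}=\eps\,2^{J-j}.
\]
They satisfy $r_0\geq\eta$, $r_J=\eps$ and $\gamma_jr_j=\eps2^{-j/2}$. We shall also use
\[
\frac1{\gamma_jn}=\frac{2^{-j/2}}m,\qquad\sum_{j\geq0}\ee^{-j}\leq2,\qquad\sum_{j\geq0}2^{-j/2}\leq3.5,\qquad\sum_{j\geq0}(j+1)2^{-j/2}\leq12.
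\]

The first lemma passes from training errors to risk.

\begin{lemma}\label{lem:transfer}
Let $t$ have a fixed distribution on $(0,\tau]$, and draw $C$ from $\nu_{\bS',t}$. Let $\bar R$ and $\bar v$ be the conditional expectations, given $\bS'$, of the risk of $\rho(C)$ and of its number of errors on $\bS'\setminus C$. For every $x>0$, with probability at least $1-\ee^{-x}$,
\[
(1-4\tau)\bar R\leq\frac{\bar v}n+\frac{x+1}m.
\]
This holds for every family $\calG$ and every $\{0,1\}$-valued loss. \fin
\end{lemma}
\begin{proof}
Write $R$ and $v$ for the risk and the error count. By Proposition \ref{prop:test}, the expectation of $\ee^{-\tau v}$ given $t$, $C$ and $\rho(C)$ is at most
\[
\exp\big(-(n-|C|)\,\ee^{-\tau}(1-\ee^{-\tau})R\big)\leq\exp\big(-\tau(1-2\tau)(n-|C|)R\big).
\]
Hence $W=\tau(1-2\tau)(n-|C|)R-\tau v$ satisfies $\E[\ee^W]\leq1$. By the inequalities of Jensen and Markov, $\E[W\mid\bS']\leq x$ with probability at least $1-\ee^{-x}$.

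Next, $(n-|C|)R\geq n(1-2\tau)R-(|C|-2m)_+$. By Lemma \ref{lem:nu}(a), $|C|$ is dominated, given $\bS'$, by a binomial variable $X$ of mean $m$, and $\E(X-2m)_+\leq\E(X-m)^2/(4m)\leq1/4$. Dividing by $\tau n=m$, we obtain $(1-2\tau)^2\bar R\leq\bar v/n+x/m+1/(4n)$, which implies the claim.
\end{proof}

The second lemma describes the selection. Let $\Delta(g,g')=\Pr\{\ell(g,\bz)\neq\ell(g',\bz)\}$.

\begin{lemma}\label{lem:select}
Let $(g_0,\ldots,g_l)$ be a chain determined by $\bS'$ and the candidates. With probability at least $1-4\ee^{-\kappa}$,
\begin{equation}\label{eq:oracle}
\risk(\algo(\bS))\leq\risk(g_l)+4\sum_{j=0}^l\gamma_j\Delta(g_j,g_{j-1})+\frac2m\sum_{j=0}^l2^{-j/2}L(g_j)+24\eps.
\end{equation}
\fin
\end{lemma}
\begin{proof}
Condition on $\bS'$ and the candidates. Fix $g,g'$ and $0<\gamma\leq1/4$, and put $X=\ell(g,\bz)-\ell(g',\bz)$ and $Y=X+\gamma X^2$. The empirical mean of $Y$ on $\bS''$ is $\hat Y=\hat\risk(g)-\hat\risk(g')+\gamma\hat\Delta(g,g')$.

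For $|y|\leq1/2$, one has $\ee^{-y-y^2}\leq1-y$ and $\ee^y\leq1+y+y^2$. Since $Y^2\leq2X^2$, it follows that
\[
\E[\ee^{-\gamma Y}]\leq\ee^{-\gamma\E[X]},\qquad\E[\ee^{\gamma Y}]\leq\ee^{\gamma\E[X]+4\gamma^2\E[X^2]}.
\]
By Markov's inequality, each of the following bounds fails with probability at most $\ee^{-x}$:
\begin{align}
\risk(g)-\risk(g')&\leq\hat Y+\frac x{\gamma n},\label{eq:a}\\
\hat Y&\leq\risk(g)-\risk(g')+4\gamma\Delta(g,g')+\frac x{\gamma n}.\label{eq:b}
\end{align}

The sum of $\ee^{-L}$ over all candidates is at most $2(\ee-1)^{-1}(\pi^2/6-1)<1$. Apply \eqref{eq:a} with $\gamma=\gamma_j$ and $x=L(g)+L(g')+\kappa+j$, for every $j$ and every pair $(g,g')$ that can occupy positions $j$ and $j-1$ of a chain. The total probability of failure is at most $2\ee^{-\kappa}$. Moreover, $\sum_j(\kappa+j)/(\gamma_jn)\leq12\eps$. Summing along any chain, we find that the risk of its last element is at most its score plus $12\eps$.

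Now apply \eqref{eq:b}, with $\gamma=\gamma_j$ and $x=\kappa+j$, to the links of the given chain. Outside another event of probability $2\ee^{-\kappa}$, its score is at most the right-hand side of \eqref{eq:oracle} with $12\eps$ in place of $24\eps$. The chain selected by $\algo$ has no larger score.
\end{proof}

It remains to exhibit a chain for which \eqref{eq:oracle} is small.

\medskip\noindent$\diamond$ \emph{Three properties of the first sample.} Let $b$ be the number of examples of $\bS'$ outside $G$. By Bernstein's inequality and \eqref{eq:par}, with probability at least $1-\ee^{-\kappa}$,
\begin{equation}\label{eq:e1}
b/n\leq\eta+\sqrt{2\eta\kappa/n}+\kappa/n\leq\eta+3\eps.
\end{equation}

Let $\bar R_j$ and $\bar v_j$ be the quantities in Lemma \ref{lem:transfer} when $t$ is uniform on $[t_{j-1},t_j]$. Taking $x=\kappa+J-j$, we have with probability at least $1-2\ee^{-\kappa}$
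\begin{equation}\label{eq:e2}
(1-4\tau)\bar R_j\leq\bar v_j/n+(2+J-j)\eps,\qquad j=1,\ldots,J.
\end{equation}

Finally, put $\risk_G(h)=\Pr\{\bz\in G,\ \ell(h,\bz)=1\}$. Let $\bar U_j$ be the mean, given $\bS'$, of $\risk_G(\rho(C))$ when $C$ is drawn from $\nu_{\bS',t_j}$ \emph{conditioned on lying in $G$}. This conditional distribution is the one in Definition \ref{def:nu} for the family $\{G\}$, and $\risk_G$ is the risk for the loss $\ell(h,z)\mathbf 1\{z\in G\}$. With this family and this loss, blocked examples are never errors. By Lemma \ref{lem:nu}(d), the mean error count is therefore at most $6\eps n+6\kappa/t_j\leq12nr_j$. Lemma \ref{lem:transfer}, with $x=\kappa+J-j$, gives $\frac34\bar U_j\leq12r_j+(2+J-j)\eps\leq14r_j$. Thus, with probability at least $1-2\ee^{-\kappa}$,
\begin{equation}\label{eq:e3}
\bar U_j\leq20r_j,\qquad j=0,\ldots,J.
\end{equation}

Fix $\bS'$ satisfying \eqref{eq:e1}--\eqref{eq:e3}. Let $\Phi(t)=-\ln F_{\bS'}(t)$ and $\Lambda(t)=bt-\Phi(t)$. We distinguish two cases.

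\medskip\noindent$\diamond$ \emph{Case 1: $\Lambda(t_j)-\Lambda(t_{j-1})\geq9\kappa$ for some $j\geq1$.} Fix such a $j$ and put $u=J-j$. For $t\leq\tau$ we have $\eps n\leq\kappa/t$, so \eqref{eq:key} gives $\bar v_{\bS'}(t)\leq b-\Lambda'(t)+12\kappa/t$. Averaging over $[t_j/2,t_j]$,
\[
\bar v_j\leq b+\frac{(24\ln2-18)\kappa}{t_j}\leq b-nr_j.
\]
By \eqref{eq:e1} and \eqref{eq:e2}, $(1-4\tau)\bar R_j\leq\eta+(5+u-2^u)\eps\leq\eta+4\eps$. With \eqref{eq:par}, this implies $4\tau\bar R_j\leq7\eps$, and hence
\[
\bar R_j\leq\eta+(12+u-2^u)\eps.
\]

We turn this bound on the mean into a good candidate of small length. Given $\bS'$, the variable $Y=1+(\bar R_j-\risk(f'_{j,1}))/(4\eps)$ has mean one, and $Y\leq\sum_{s\geq0}\mathbf 1\{Y\geq s\}$. Hence $\Pr\{Y\geq s\}\geq2^{-s-1}$ for some integer $s\geq0$. With probability at least $1-\ee^{-\kappa}$, some $g=f'_{j,i}$ with $i\leq\lceil2^{s+1}\kappa\rceil$ then satisfies
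\[
\risk(g)\leq\eta+(16+u-2^u-4s)\eps\leq\eta+15\eps.
\]
Its length is at most $u+1+2\ln(2^{s+2}\kappa)\leq u+2s+4\kappa$.

Consider the chain consisting of $g$ alone. For it, $4\gamma_0\Delta(g,g_{-1})=4\tau\risk(g)\leq8\eps$ and $2L(g)/m\leq(2u+4s+8)\eps$. The right-hand side of \eqref{eq:oracle} is thus at most
\[
\eta+(56+3u-2^u)\eps\leq\eta+58\eps.
\]

\medskip\noindent$\diamond$ \emph{Case 2: $\Lambda(t_j)-\Lambda(t_{j-1})<9\kappa$ for all $j\geq1$.} By \eqref{eq:par} and \eqref{eq:e1}, $\Lambda(t_0)\leq bt_0\leq m\tau(\eta+3\eps)\leq2\kappa$. Therefore $\Lambda(t_j)\leq9\kappa(j+1)$ for every $j$. Lemma \ref{lem:nu}(c), \eqref{eq:e3} and Markov's inequality give
\[
\Pr\{\risk_G(f_{j,1})\leq40r_j\mid\bS'\}\geq\tfrac12\,\ee^{-9\kappa(j+1)}.
\]
Hence, outside an event of probability $\sum_j\ee^{-\kappa-j}\leq2\ee^{-\kappa}$, for every $j$ there is a candidate $g_j=f_{j,i}$ with $i\leq\lceil2(\kappa+j)\ee^{9\kappa(j+1)}\rceil$ and $\risk_G(g_j)\leq40r_j$. Its length satisfies
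\[
L(g_j)\leq j+1+2\ln(4(\kappa+j))+18\kappa(j+1)\leq22\kappa(j+1).
\]

We have no control over the behavior of $g_j$ outside $G$. However, it can differ there from a hypothesis that always errs only by having a smaller risk. Precisely, if $s_j=\eta-\risk(g_j)$, then
\begin{equation}\label{eq:dist}
\Pr\big\{\ell(g_j,\bz)\neq\mathbf 1\{\bz\notin G\}\big\}=2\risk_G(g_j)+s_j\leq80r_j+s_j.
\end{equation}
Let $l$ be the first index with $s_l\geq0$, or $l=J$ if there is none, and consider the chain $(g_0,\ldots,g_l)$. We have $\Delta(g_0,g_{-1})=\risk(g_0)\leq\eta+40r_0\leq41r_0$. For $1\leq j\leq l$, the triangle inequality and \eqref{eq:dist} give $\Delta(g_j,g_{j-1})\leq240r_j+(s_j)_+$, and the last term vanishes unless $j=l$. Since $4\gamma_l\leq1$,
\[
4\sum_{j=0}^l\gamma_j\Delta(g_j,g_{j-1})\leq960\sum_{j=0}^l\gamma_jr_j+(s_l)_+\leq3360\eps+(s_l)_+.
\]
If $s_l\geq0$, then $\risk(g_l)+(s_l)_+=\eta$. Otherwise $l=J$, and $\risk(g_l)+(s_l)_+\leq\eta+\risk_G(g_J)\leq\eta+40\eps$. The lengths contribute at most $2\cdot22\cdot12\,\eps=528\eps$. The right-hand side of \eqref{eq:oracle} is thus at most
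\[
\eta+(40+3360+528+24)\eps\leq\eta+4000\eps.
\]

In both cases the chain is determined by $\bS'$ and the candidates, so Lemma \ref{lem:select} applies. The excluded events have total probability at most $(1+2+2+2+4)\ee^{-\kappa}\leq\delta$. \fin

\subsection{Proof of Corollary \ref{cor:rate}}\label{sec:proof-rate}

The only issue is to choose $m$ without knowing $\eta$. We may assume $N\geq96$. Split the data into three parts of size $n=\lfloor N/3\rfloor$, and put $D=d+\ln(44/\delta)$, $K=256000$ and $\eta_s=4^sD/n$.

For each integer $s\geq0$ with $2^s\leq n/32$, let $h_s$ be the output of $\algo$ on the first part, with $m=\lfloor n2^{-s}/32\rfloor$. Let $s^*$ be the least $s\geq0$ with $\eta\leq\eta_s$, so that
\[
\xi:=2^{s^*}D/n\leq2\sqrt{\eta D/n}+D/n.
\]
If $2^{s^*}>n/32$, then $\xi>1/32$ and the claim is trivial. Otherwise, Theorem \ref{th:main} gives, with probability at least $1-\delta/4$,
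\[
\risk(h_{s^*})\leq\eta+K\xi\leq2K\eta_{s^*}.
\]

Let $\hat s$ be the least $s$ for which the empirical risk of $h_s$ on the second part is at most $4K\eta_s$, or $0$ if there is none. By the multiplicative Chernoff bounds, $s^*$ fails this test with probability at most $\ee^{-D}$. The probability that some $s$ with $\risk(h_s)>8K\eta_s$ passes it is at most $\sum_s\ee^{-K4^sD}\leq\ee^{-D}$. Outside these events, $\hat s\leq s^*$ and $\risk(h_{\hat s})\leq8K\eta_{\hat s}\leq\eta_{\hat s+11}$.

If $s^*\geq\hat s+12$, this gives $\risk(h_{\hat s})<\eta$. So, in every case, one of the at most twelve hypotheses $h_{\hat s},\ldots,h_{\hat s+11}$ has risk at most $\eta+K\xi$. Return the one among them with the smallest empirical risk on the third part. By Bernstein's inequality and a union bound, with probability at least $1-\delta/4$ its risk is at most
\[
\eta+K\xi+O\Big(\sqrt{(\eta+K\xi)D/n}+D/n\Big)=\eta+O\Big(\sqrt{\eta D/n}+D/n\Big).
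\]
The total probability of failure is below $\delta$. \fin

\end{document}
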